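# The generic order of isolated calmness in nonconvex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper determines the order of Hölder isolated calmness enjoyed by the local minimizers of an inequality constrained problem in $\mathbb R^n$ for almost all canonical perturbations. For arbitrary lower semicontinuous data the order is 2, and an order $q>2$ can fail only on a set of parameters of codimension at least $1-2/q$. Both statements are sharp. For data of Hölder smoothness $r\le2$, we find the exact generic order for all $n\ge2$ and all $r$. When $n\ge3$, it jumps at $r=2n/(n+1)$, which is also the exact smoothness needed for the linear independence constraint qualification to hold generically at local minimizers.

## 1 Introduction

This paper builds on the work of Kruger, López, Yang and Zhu [14], where Hölder isolated calmness and sharp minima are characterized at a given point and for a given order $q$. We determine which order is to be expected. The model is the canonically perturbed problem
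$$
P(c,b):\qquad \text{minimize}\ \ f(x)-\langle c,x\rangle\quad\text{subject to}\ \ g_i(x)\le b_i,\ \ i=1,\dots,m,
$$
with $x,c\in\mathbb R^n$ and $b\in\mathbb R^m$. We ask for which $q$ the estimate $\tau\|x-\bar x\|^q\le\|(c,b)-(\bar c,\bar b)\|$ for perturbed minimizers $x$ holds at every local minimizer $\bar x$ of almost every problem $P(\bar c,\bar b)$.

The known answers give $q=1$ and rely on structure. Spingarn and Rockafellar [17] assume a $C^2$ objective and constraints smooth enough for Sard's theorem, i.e. of class $C^n$. For convex problems one can appeal to Mignot's theorem [16, Theorem 9.65], and semi-algebraic problems are treated in [3, 4, 11]. For general data of lower smoothness, Sard's theorem fails [19, 15] and, to our knowledge, the generic order has not been determined.

Section 2 shows that order 2 is generic for all lower semicontinuous data. In Section 3, we prove that the parameters at which an order $q>2$ fails form a set of Hausdorff dimension at most $n+m-1+2/q$.

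Sections 4 and 5 deal with data of Hölder smoothness $r\in(1,2]$. They treat, respectively, the minimizers which violate and those which satisfy the linear independence constraint qualification (LICQ). The former are generically absent as soon as $r\ge 2n/(n+1)$, so fewer than two derivatives suffice where Sard's theorem asks for $n$.

Section 6 shows that these estimates cannot be improved. This gives the main result, Theorem 6.4: for $n\ge2$, the infimum of the orders that are generic for all problems of smoothness $r$ equals
$$
q^*(n,r)=\begin{cases}
2, & 0<r\le 2-\frac2n,\\[3pt]
\max\{n(2-r),\,2/r\}, & 2-\frac2n<r<\frac{2n}{n+1},\\[3pt]
2/r, & \frac{2n}{n+1}\le r\le2.
\end{cases}\tag{1.1}
$$
In particular, smoothness of any fixed order $r<2$ guarantees no better order than lower semicontinuity does once $n\ge2/(2-r)$.

We use the Euclidean norm in $\mathbb R^n$, the maximum norm in $\mathbb R^m$, and $\|(c,b)\|:=\max\{\|c\|,\|b\|\}$. We write $B(x,w)$ for a closed ball, $|A|$ for Lebesgue outer measure, $\mathbf 1:=(1,\dots,1)$ and $\alpha_+:=\max\{\alpha,0\}$. A ball is *rational* if its centre and radius are rational. The letters $C$ and $\kappa$ denote positive constants, which may change from line to line but never depend on the scale under consideration.

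For $0<r\le1$, $\Lambda^r$ is the class of locally $r$-Hölder functions on $\mathbb R^n$. For $1<r\le2$, it consists of the functions with locally $(r-1)$-Hölder gradient.

The functions $f,g_i:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ are always lower semicontinuous, and feasible points are required to lie in $\operatorname{dom}f$. Thus, in Sections 2 and 3, any unperturbed closed constraint, such as an equation or an integrality condition, can be absorbed in $f$.

## 2 Sharp minimizers of penalty functions and 2-order isolated calmness

In this section, nothing is assumed beyond lower semicontinuity.

Let $\mathcal S(c,b)$ be the set of global solutions of $P(c,b)$. Given a closed ball $U$, let $v_U(c,b)$ and $\mathcal S_U(c,b)$ be the optimal value and the solution set after adding the constraint $x\in U$. The function $v_U$ is lower semicontinuous and nonincreasing in $b$. Where it is finite, $\mathcal S_U$ is nonempty and $v_U(\cdot,b)$ is concave and Lipschitz with constant $R:=\max_{x\in U}\|x\|$. Every local minimizer of $P(c,b)$ belongs to $\mathcal S_U(c,b)\cap\operatorname{int}U$ for some rational ball $U$.

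**Definition 2.1.** Let $q>0$.

(i) A set-valued mapping $S$ has the *$q$-order isolated calmness* property at $(\bar y,\bar x)\in\operatorname{gph}S$ if $\tau\|x-\bar x\|^q\le\|y-\bar y\|$ for some $\tau>0$ and all $(y,x)\in\operatorname{gph}S$ near $(\bar y,\bar x)$.

(ii) A point $\bar x\in\operatorname{dom}\varphi$ is a *$q$-order sharp minimizer* of $\varphi$ if $\tau\|x-\bar x\|^q\le\varphi(x)-\varphi(\bar x)$ for some $\tau>0$ and all $x$ near $\bar x$.

(iii) A local minimizer $\bar x$ of $P(\bar c,\bar b)$ is *$q$-stable* if there are $\tau>0$ and a closed ball $U$ with $\bar x\in\operatorname{int}U$ such that, for all $(c,b)$ near $(\bar c,\bar b)$, the set $\mathcal S_U(c,b)$ is nonempty and
$$\tau\|x-\bar x\|^q\le\|(c,b)-(\bar c,\bar b)\|\quad\text{for all }x\in\mathcal S_U(c,b).$$

**Remark 2.2.** Parts (i) and (ii) follow [14, Section 3], and (iii) is a Hölder version of robust isolated calmness; cf. [10]. A smaller $q$ gives a stronger property. Since $\mathcal S(c,b)\cap U\subset\mathcal S_U(c,b)$, the mapping $\mathcal S$ has property (i) at every $q$-stable global minimizer. Our positive results establish (iii), while our counterexamples violate (i) for $\mathcal S$.

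For $\rho>0$, consider the $\ell_1$ penalty function
$$\ell_{c,b,\rho}(x):=f(x)-\langle c,x\rangle+\rho\sum_{i=1}^m(g_i(x)-b_i)_+ .$$
The next lemma collects two standard arguments; cf. [7] for (i) and [5, 12] for (ii).

**Lemma 2.3.** *Let $\bar x\in\mathcal S_U(c,b)$, and suppose that, for some $L>0$,*
$$|v_U(c,b+s\mathbf 1)-v_U(c,b)|\le L|s|\quad\text{for all }s\in\mathbb R\text{ near }0.\tag{2.1}$$

(i) *For all large $\rho$, the point $\bar x$ minimizes $\ell_{c,b,\rho}$ on $U$.*

(ii) *Suppose that $\bar x\in\operatorname{int}U$ and, for some $\rho,\tau>0$,*
$$\tau\|x-\bar x\|^q\le\ell_{c,b,\rho}(x)-\ell_{c,b,\rho}(\bar x)\quad\text{for all }x\in U.\tag{2.2}$$
*Then $\bar x$ is $q$-stable, with the same ball $U$.*

*Proof.* Put $\bar v:=v_U(c,b)=\ell_{c,b,\rho}(\bar x)$.

(i) Let $x\in U$ and $s:=\sum_i(g_i(x)-b_i)_+$. If $s$ is small enough for (2.1) to apply, then $f(x)-\langle c,x\rangle\ge v_U(c,b+s\mathbf 1)\ge\bar v-Ls$. For the remaining $x$, the number $s$ is bounded away from zero and $f(x)-\langle c,x\rangle$ is bounded below. In both cases $\ell_{c,b,\rho}(x)\ge\bar v$ for large $\rho$.

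(ii) Let $\delta:=\|(c',b')-(c,b)\|$ be small. Then $v_U(c,b')\le v_U(c,b-\delta\mathbf 1)\le\bar v+L\delta$, so $\mathcal S_U(c',b')\ne\emptyset$. Any $x$ in this set satisfies $g_i(x)\le b_i+\delta$ for all $i$, and
$$f(x)-\langle c,x\rangle\le v_U(c',b')+R\delta\le\bar v+(L+2R)\delta.$$
By (2.2), $\tau\|x-\bar x\|^q\le(L+2R+m\rho)\delta$. ∎

We will use the following observation twice. Let $K$ be compact and $\Phi(c,b):=-\min_K\ell_{c,b,\rho}$ be finite. If $\bar x$ attains this minimum, then, for all $x\in K$ and $a\in\mathbb R^n$,
$$\Phi(c+a,b)+\Phi(c-a,b)-2\Phi(c,b)\ge\langle a,x-\bar x\rangle-\big(\ell_{c,b,\rho}(x)-\ell_{c,b,\rho}(\bar x)\big).\tag{2.3}$$
To see this, test the first minimum with $x$ and the second with $\bar x$.

**Theorem 2.4.** *There is a set $\mathcal T\subset\mathbb R^n\times\mathbb R^m$ with null complement and the following property. If $(c,b)\in\mathcal T$, $U$ is a rational ball and $\bar x\in\mathcal S_U(c,b)$, then (2.1) holds, and (2.2) holds with $q=2$ and some $\rho\in\mathbb N$, $\tau>0$.*

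*As a consequence, for almost all $(c,b)$, every local minimizer of $P(c,b)$ is 2-stable and is a 2-order sharp minimizer of $\ell_{c,b,\rho}$ for large $\rho$.*

*Proof.* It suffices to consider one ball $U$ with $v_U\not\equiv+\infty$. The function $s\mapsto v_U(c,b+s\mathbf 1)$ is monotone, hence differentiable at almost every point where it is finite. By monotonicity, (2.1) need only be checked for $s=\pm1/k$, so it defines a Borel set of parameters. By Fubini's theorem, (2.1) holds at almost every $(c,b)$ with $v_U(c,b)<+\infty$.

Fix $\rho\in\mathbb N$ and take $K:=U$ above. The function $\Phi$ is Lipschitz, and convex in $c$. By Alexandrov's theorem, $\Phi(\cdot,b)$ has a second-order expansion at almost every $c$. At such a point, there is $j\in\mathbb N$ for which the left-hand side of (2.3) is at most $j\|a\|^2$ for all $a$. This property defines an $F_\sigma$ set of parameters. Hence almost every $(c,b)$ has it for every $\rho\in\mathbb N$.

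At a parameter with both properties, choose $\rho\in\mathbb N$ by Lemma 2.3(i) and put $a:=(x-\bar x)/(2j)$ in (2.3). This gives (2.2) with $q=2$ and $\tau=1/(4j)$. The consequence follows from Lemma 2.3(ii). ∎

**Remark 2.5.** The proof combines two known ideas: Clarke's observation that almost all inequality constrained problems are calm [8], and the use of Alexandrov's theorem to obtain generic quadratic growth; cf. [3].

The number of constraints is immaterial here.

**Corollary 2.6.** *Let $T$ be a nonempty set, and let $g_t$ be lower semicontinuous and $b_t\in\mathbb R$ for $t\in T$. For almost all $(c,s)\in\mathbb R^n\times\mathbb R$, every local minimizer of $f-\langle c,\cdot\rangle$ subject to $g_t(x)\le b_t+s$, $t\in T$, is 2-stable under all perturbations of $c$ and of the right-hand side, the latter measured in the supremum norm.*

*Proof.* Apply Theorem 2.4 to the single constraint function $g:=\sup_t(g_t-b_t)$. After a perturbation of size $\delta$, the constraint set lies between $\{g\le s-\delta\}$ and $\{g\le s+\delta\}$. This is all that the proof of Lemma 2.3(ii) uses. ∎

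In this semi-infinite setting, order 2 is optimal even for linear problems: by symmetry, [14, Example 4.7] applies to every $c\ne0$.

## 3 Exceptional parameters for $q$-order isolated calmness

In this section, we estimate the size of the set on which an order $q>2$ fails, again for lower semicontinuous data.

Fix a ball $U$, and let $D$ be the set of $b$ for which $v_U(\cdot,b)$ is finite. Define
$$\omega_\delta(c,b):=\operatorname{diam}\bigcup\{\mathcal S_U(c',b')\mid\|(c',b')-(c,b)\|\le\delta\}.$$
The next proposition rests on computing the area swept by tangent segments of a convex curve, as in Mamikon's theorem [1].

**Proposition 3.1.** *Let $W:=[-M,M]^n\times W'$, where $W'\subset\operatorname{int}D$ is a compact cube. For all small $\delta>0$ and all $w>0$,*
$$|\{(c,b)\in W\mid\omega_\delta(c,b)\ge w\}|\le C\delta/w^2.$$

*Proof.* Put $\phi:=-v_U$ and $b^\pm:=b\pm\delta\mathbf 1$, and write $c=(t,\hat c)$ with $t=c_1$. For $|y|\le R$, define
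$$\Theta(y,\hat c,b):=\max_{|t'|\le M}\{yt'-\phi(t',\hat c,b)\}.$$
This Borel function is convex in $y$ and nonincreasing in $b$. It is bounded for $\hat c\in[-M,M]^{n-1}$ and $b$ near $W'$. For $(c,b)\in W$, consider the interval
$$Y(c,b):=\{y\in[-R,R]\mid yt-\phi(c,b^-)\ge\Theta(y,\hat c,b^+)-2R\delta\}.$$

Let $x\in\mathcal S_U(c',b')$ with $\|(c',b')-(c,b)\|\le\delta$. Since $b^-\le b'\le b^+$, we have for every $t'$
$$\phi(t',\hat c,b^+)\ge\langle c,x\rangle-f(x)+x_1(t'-t)\ge\phi(c,b^-)-2R\delta+x_1(t'-t).$$
Hence $x_1\in Y(c,b)$.

For fixed $(y,\hat c,b)$, the function $t\mapsto yt-\phi(t,\hat c,b^-)$ is concave on $[-M,M]$, with maximum $\Theta(y,\hat c,b^-)$. The set $\{t\mid y\in Y(c,b)\}$ is one of its superlevel sets, and its total variation there is at most twice the difference between the maximum and the level. Moreover, $|Y|^2\le4\int_Y|y-y_0|\,dy$ for every interval $Y$ and every $y_0$. Therefore
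$$
\begin{aligned}
\int_{-M}^M|Y(c,b)|^2dt&\le4\int_{-M}^M\int_{Y(c,b)}|y-\partial_t\phi(c,b^-)|\,dy\,dt\\
&\le8\int_{-R}^R\big(\Theta(y,\hat c,b^-)-\Theta(y,\hat c,b^+)+2R\delta\big)\,dy.
\end{aligned}
$$
Now integrate over $\hat c$ and $b\in W'$. The two integrals of $\Theta$ cancel except on the symmetric difference of $W'-\delta\mathbf 1$ and $W'+\delta\mathbf 1$, whose measure is $O(\delta)$. Thus $\int_W|Y|^2\le C\delta$.

The same holds for each coordinate of $x$. So $\omega_\delta^2$ has a majorant whose integral over $W$ is at most $C\delta$, and Markov's inequality completes the proof. ∎

**Theorem 3.2.** *Let $q>2$. The set of $(c,b)$ for which some local minimizer of $P(c,b)$ is not $q$-stable has Hausdorff dimension at most $n+m-1+2/q$.*

*Proof.* Fix a rational ball $U$. Since $D+\mathbb R^m_+\subset D$, the boundary of $D$ is empty or a Lipschitz graph over $\mathbf 1^\perp$. It contributes a set of parameters of dimension at most $n+m-1$. It remains to consider a box $W$ as in Proposition 3.1. Put
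$$A_k:=\{(c,b)\in W\mid\omega_{2^{-k}}(c,b)>2^{-k/q}\}.$$
If $(c,b)\in W$ belongs to only finitely many $A_k$, then any point of $\mathcal S_U(c,b)\cap\operatorname{int}U$ is $q$-stable.

On the $2^{-k}$-neighbourhood of $A_k$, we have $\omega_{2^{1-k}}>2^{-k/q}$. By Proposition 3.1 for a slightly larger box, this neighbourhood has measure at most $C2^{-k(1-2/q)}$. Hence $A_k$ is covered by $C2^{k(n+m-1+2/q)}$ balls of radius $2^{-k}$. Summing over large $k$ shows that $\limsup_kA_k$ has zero $\alpha$-dimensional Hausdorff measure for every $\alpha>n+m-1+2/q$. ∎

**Remark 3.3.** The dimension of the Hölder singularities of a single convex function is studied in [6], and $L^2$ estimates for the difference of two convex gradients are proved in [9]. Proposition 3.1 instead controls all the functions $\phi(\cdot,b')$ with $b^-\le b'\le b^+$ at once. Example 6.2 shows that Theorem 3.2 is sharp.

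## 4 Degenerate minimizers of Hölder smooth problems

In this section and the next, $f,g_1,\dots,g_m\in\Lambda^r$ with $1<r\le2$. A feasible point is *degenerate* if LICQ fails there, i.e. the gradients of the active constraints are linearly dependent.

Let $(c,b)\in\mathcal T$, and let $\bar x$ be a local minimizer of $P(c,b)$. Since $\bar x$ locally minimizes $\ell_{c,b,\rho}$, it satisfies the KKT conditions. In particular, $c-\nabla f(\bar x)$ lies in the span of the active gradients. If $\bar x$ is degenerate, choose a set $J$ of active indices giving a basis of this span (possibly $J=\emptyset$), and an active index $i\notin J$.

For a suitable rational ball $U$ and $M\in\mathbb N$, the triple $(\bar x,c,b)$ then belongs to the compact set $\Sigma$ of all $(x,c,b)$ such that $x\in U$, $\|b\|\le M$, $g_j(x)=b_j$ for $j\in J\cup\{i\}$, and
$$\nabla g_i(x)=\sum_{j\in J}\mu_j\nabla g_j(x),\qquad c=\nabla f(x)+\sum_{j\in J}\lambda_j\nabla g_j(x)$$
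for some $\mu_j,\lambda_j\in[-M,M]$.

There are countably many such sets $\Sigma$. Fix one, let $Z$ be its projection on the $x$-space, and put $d:=n-\#J\in\{0,\dots,n\}$.

**Lemma 4.1.** *Let $z\in Z$ and $0<w\le1$. The parameters of all $(x,c,b)\in\Sigma$ with $x\in B(z,w)$ lie in a product $Q\times Q'$. Here $Q\subset\mathbb R^n$ is a rotated box with $d$ edges of length $Cw^{r-1}$ and $n-d$ edges of length $C$, and $Q'\subset\mathbb R^m$ is compact with $|Q'|\le Cw^{n-d+r}$. The constant does not depend on $z$.*

*Proof.* The vector $c$ is within $Cw^{r-1}$ of $\nabla f(z)+\sum_J\lambda_j\nabla g_j(z)$, which ranges over a bounded part of an affine subspace of dimension at most $n-d$. This gives $Q$.

For $j\in J$, we have $|b_j-g_j(z)|\le Cw$. With the coefficients $\mu_j$ corresponding to $z$, the gradient of $g_i-\sum_J\mu_jg_j$ vanishes at $z$. So $b_i-\sum_J\mu_jb_j$ lies in a fixed interval of length $Cw^r$. The other coordinates of $b$ are bounded. This gives $Q'$. ∎

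Below, the centres $z$ form a maximal $w$-separated subset of $Z$. There are at most $Cw^{-n}$ of them, and the balls $B(z,w)$ cover $Z$. By Lemma 4.1, the projection $\Sigma'$ of $\Sigma$ on the parameter space satisfies
$$|\Sigma'|\le Cw^{-n}\,w^{d(r-1)}\,w^{n-d+r}=Cw^{\,r-d(2-r)}.\tag{4.1}$$
The factor $w^{d(r-1)}$ comes from optimality and has no counterpart in Sard's theorem.

**Theorem 4.2.** *If $r\ge2n/(n+1)$, then, for almost all $(c,b)$, LICQ holds at every local minimizer of $P(c,b)$.*

*Proof.* We show that $|\Sigma'|=0$. This follows from (4.1) by letting $w\to0$, unless $d=n$ and $r=2n/(n+1)$. In that case $\nabla g_i=0$ on $Z$, each centre contributes at most $Cw^n$ to $|\Sigma'|$, and we use a density argument in the spirit of [2].

Let $0<\varepsilon<1$. Suppose that all points of $B(z,w)$ are within $\varepsilon w$ of $Z$. Then $\|\nabla g_i\|\le C(\varepsilon w)^{r-1}$ on this ball, and the bound on $|Q'|$ gains the factor $\varepsilon^{r-1}$. Such centres contribute at most $C\varepsilon^{r-1}$ in total.

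For any other centre, $B(z,2w)\setminus Z$ contains a ball of radius $\varepsilon w$. The balls $B(z,2w)$ have bounded overlap, so the number of these centres is at most
$$C(\varepsilon w)^{-n}\,|\{x\mid0<\operatorname{dist}(x,Z)\le2w\}|.$$
This is $o(w^{-n})$ because $Z$ is compact. Let $w\to0$ and then $\varepsilon\to0$. ∎

Below this threshold, degenerate minimizers can occur on a whole cube of parameters (Theorem 6.3). The next proposition shows that they are then generically sharper than quadratic, provided $n(2-r)<2$.

**Proposition 4.3.** *Let $r<2n/(n+1)$ and $q>n(2-r)$. For almost all $(c,b)$, every degenerate local minimizer of $P(c,b)$ is $q$-stable and is a $q$-order sharp minimizer of $\ell_{c,b,\rho}$ for large $\rho$.*

*Proof.* Fix $\Sigma$ and $\rho\in\mathbb N$. By (4.1), we may assume that $d\ge1$. Let $E_w$ be the set of $(c,b)$ for which there are $\bar x,x\in U$ such that $(\bar x,c,b)\in\Sigma$, the point $\bar x$ minimizes $\ell_{c,b,\rho}$ on $U$, and
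$$w\le\|x-\bar x\|\le2w,\qquad\ell_{c,b,\rho}(x)-\ell_{c,b,\rho}(\bar x)\le w^q.$$

Consider the part of $E_w$ with $\bar x\in B(z,w)$ for one centre $z$. It lies in $Q\times Q'$. Let $e_1,\dots,e_n$ be the unit edge directions of $Q$, let $t:=2\sqrt n\,w^{q-1}$, and define $\Phi$ with $K:=U\cap B(z,3w)$. Put
$$\Delta_l(c,b):=\Phi(c+te_l,b)+\Phi(c-te_l,b)-2\Phi(c,b)\ge0.$$
For a parameter in this part of $E_w$, some $l$ satisfies $|\langle e_l,x-\bar x\rangle|\ge w/\sqrt n$. Then $\Delta_l(c,b)\ge w^q$ by (2.3).

A convex $L$-Lipschitz function $\psi$ on $\mathbb R$ satisfies
$$\int_{\mathbb R}\big(\psi(u+t)+\psi(u-t)-2\psi(u)\big)\,du=t^2\big(\psi'(+\infty)-\psi'(-\infty)\big)\le2Lt^2.$$
The function $\Phi(\cdot,b)-\langle\cdot,z\rangle$ is convex and $3w$-Lipschitz, and has the same second differences as $\Phi(\cdot,b)$. Hence $\{\Delta_l(\cdot,b)\ge w^q\}$ meets each line parallel to $e_l$ in a set of length at most $6wt^2/w^q=24n\,w^{q-1}$.

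The projection of $Q$ along $e_l$ has measure at most $Cw^{(d-1)(r-1)}$. Integrating over $b\in Q'$ and summing over $l$ and $z$, we obtain
$$|E_w|\le Cw^{-n}\,w^{n-d+r}\,w^{q-1}\,w^{(d-1)(r-1)}=Cw^{\,q-d(2-r)}.$$
The exponent is positive. By the Borel–Cantelli lemma, almost every parameter lies in only finitely many sets $E_{2^{-k}}$, for every choice of $\Sigma$ and $\rho$.

Let such a parameter belong to $\mathcal T$, and let $\bar x$ be a degenerate local minimizer. Take $U$ and $\rho$ as in Theorem 2.4, with $\bar x\in\operatorname{int}U$. Then
$$\ell_{c,b,\rho}(x)-\ell_{c,b,\rho}(\bar x)\ge(\|x-\bar x\|/2)^q\quad\text{for }x\text{ near }\bar x.$$
On the rest of $U$, the left-hand side is bounded away from zero by Theorem 2.4. Thus (2.2) holds, and Lemma 2.3(ii) applies. ∎

## 5 Nondegenerate minimizers of Hölder smooth problems

In this section, we show that LICQ generically lowers the order from 2 to any number above $2/r$.

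**Proposition 5.1.** *Let $q>2/r$. For almost all $(c,b)$, every local minimizer of $P(c,b)$ satisfying LICQ is $q$-stable.*

*Proof.* *Step 1: an upper expansion of the value function.* Let $(c^0,b^0)\in\mathcal T$, let $U$ be rational, and let $x^0\in\mathcal S_U(c^0,b^0)\cap\operatorname{int}U$ satisfy LICQ, with active set $I$. Write $v:=v_U$.

By Theorem 2.4 and Lemma 2.3(ii), for $(c,b)$ in a small open cube $W$ around $(c^0,b^0)$, the set $\mathcal S_U(c,b)$ is nonempty and close to $x^0$. At each of its points $x$, only constraints in $I$ can be active, and their gradients are uniformly independent. Hence $c=\nabla f(x)+\sum_i\lambda_i\nabla g_i(x)$ for a uniformly bounded multiplier $\lambda$ vanishing outside $I$.

Since $(g_i)_{i\in I}$ is a submersion near $x^0$, for small $h\in\mathbb R^m$ there is $y\in U$ with $\|y-x\|\le C\|h\|$ and $g_i(y)=g_i(x)+h_i$ for $i\in I$. This point is feasible for $b+h$. The function $f-\langle c,\cdot\rangle+\sum_i\lambda_ig_i$ has zero gradient at $x$, so it changes by at most $C\|h\|^r$ between $x$ and $y$. For $W$ small enough, it follows that
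$$v(c+a,b+h)\le v(c,b)-\langle a,x\rangle-\langle\lambda,h\rangle+C(\|h\|^r+\|a\|\,\|h\|)\tag{5.1}$$
whenever both parameters lie in $W$. In particular, $v$ is bounded on $W$.

For each $U$, countably many such cubes cover all the parameters $(c^0,b^0)$ in question. It therefore suffices to prove that the points of $\mathcal S_U(p)$ are $q$-stable for almost every $p=(c,b)\in W$.

*Step 2: second differences.* Put $\eta:=r/2-1/q>0$. For $t=2^{-k}$, let $\Pi_t$ be the convex hull of the vectors $\pm t^{r/2}(e_i,0)$ and $\pm t(0,e_j)$, where $e_i,e_j$ are the standard basis vectors. For two parameters in $p+\Pi_t\subset W$, the last term of (5.1) is at most $C_0t^r$, because $t^{1+r/2}\le t^r$. Thus, for each vertex $u$ of $\Pi_t$,
$$\Delta_u(p):=2v(p)-v(p+u)-v(p-u)+2C_0t^r\ge0.$$
Let $\chi\ge0$ be smooth and compactly supported in $W$. Moving the second difference onto $\chi$ gives $\int\chi\Delta_u\le C(\|u\|^2+t^r)\le Ct^r$ for small $t$. By Markov's inequality and the Borel–Cantelli lemma, almost every $p\in W$ satisfies $\Delta_u(p)\le t^{r-\eta}$ for all large $k$ and all vertices $u$.

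*Step 3: stability.* Fix such a $p$, a point $\bar x\in\mathcal S_U(p)$ and its multiplier $\bar\lambda$. Put
$$\xi(a,h):=v(p+(a,h))-v(p)+\langle a,\bar x\rangle+\langle\bar\lambda,h\rangle.$$
By (5.1), $\xi\le C_0t^r$ on $\Pi_t$. At a vertex $u$, we have $\xi(u)+\xi(-u)\ge-t^{r-\eta}$, and hence $\xi(u)\ge-Ct^{r-\eta}$. If $u=\sum_l\theta_lu_l$ is a convex combination of vertices, then (5.1) at $p+u$ gives $\sum_l\theta_l\xi(u_l)\le\xi(u)+C_0t^r$. Therefore $|\xi|\le Ct^{r-\eta}$ on $\Pi_t$.

Let $u\in\frac12\Pi_t$, $x\in\mathcal S_U(p+u)$ and $a=\pm\frac12t^{r/2}e_i$. Since $v(p+u+(a,0))\le v(p+u)-\langle a,x\rangle$,
$$\langle a,x-\bar x\rangle\le\xi(u)-\xi(u+(a,0))\le Ct^{r-\eta}.$$
Thus $\|x-\bar x\|\le Ct^{r/2-\eta}=Ct^{1/q}$. The set $\frac12\Pi_t$ contains all $u$ with $\|u\|\le t/(2n+2m)$, so $\bar x$ is $q$-stable. ∎

## 6 Exactness of the orders

In this section, we construct problems showing that the preceding estimates are sharp. We assume $n\ge2$ and use one constraint $g(x)\le s$. For $m>1$, add $g_2=\dots=g_m\equiv0$ and take $b_2,\dots,b_m>0$.

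The first example uses the classical test for the irregularity of lacunary series; cf. [13, Chapter V].

**Example 6.1 (the order $2/r$).** Let $1\le r\le2$ and
$$\Psi(y,z):=\sum_{j\ge1}\frac{2^{-jr}}{4j^2}\cos(2^{jr/2}y+2^jz),\qquad f(x):=\Psi(x_1,x_2)+\frac12\sum_{i\ne2}x_i^2,\qquad g(x):=x_2.$$
The $j$th term has $\Lambda^r$ norm $O(j^{-2})$, so $f\in\Lambda^r$. Termwise estimates also give
$$|\Psi_z|\le\tfrac12,\qquad|\Psi_{yy}|\le\tfrac12,\qquad|\Psi_y(y,z')-\Psi_y(y,z)|\le|z'-z|^{r/2}.$$

If $c_2\ge1$, the objective strictly decreases in $x_2$. The unique solution of $P(c,z)$ is then $(y(z),z,c_3,\dots,c_n)$, where $y(z)$ solves $y+\Psi_y(y,z)=c_1$. Fix $z$ and put $\psi:=\Psi_y(y(z),\cdot)$. Comparing the equations at $z$ and $z'$ gives
$$\tfrac23|\psi(z')-\psi(z)|\le|y(z')-y(z)|\le2|\psi(z')-\psi(z)|.$$

Take a Schwartz function $\chi$ such that $\int e^{\mathrm i\omega u}\chi(u)\,du$ equals 1 at $\omega=1$ and vanishes for $\omega\notin(\frac12,2)$. Then
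$$\Big|\int\big(\psi(z+2^{-k}u)-\psi(z)\big)\chi(u)\,du\Big|=\frac{2^{-kr/2}}{8k^2}.$$
The range $|u|>k$ contributes $o(k^{-2}2^{-kr/2})$. Hence, for large $k$, there is $z_k$ with
$$|z_k-z|\le k2^{-k},\qquad|y(z_k)-y(z)|\ge\kappa k^{-2}2^{-kr/2}.\tag{6.1}$$
Since $y(z_k)\to y(z)$, the mapping $\mathcal S$ fails to have $q$-order isolated calmness for every $q<2/r$ and every parameter with $c_2\ge1$.

**Example 6.2 (the dimension $n+m-1+2/q$).** Let $q>2$. Take $f$ from Example 6.1 with $r=1$, and $g(x):=G(x_2)$, where
$$G(z):=\sum_{j\ge1}\alpha_j\lceil2^jz\rceil,\qquad\alpha_j:=2^{-jq/2-\sqrt j}.$$
The function $G$ is strictly increasing and lower semicontinuous. For $s=G(z)$, the constraint reads $x_2\le z$.

By the Borel–Cantelli lemma, the set $A$ of all $z$ with $\inf_jj^2\operatorname{dist}(2^jz,\mathbb Z)>0$ has full measure. Let $z\in A$ and $c_2\ge1$, take $z_k$ from (6.1), and put $j_k:=k-\lceil4\log_2k\rceil$. For large $k$ and $j\le j_k$, we have $2^j|z_k-z|\le k^{-3}$, and so $\lceil2^jz_k\rceil=\lceil2^jz\rceil$. Thus
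$$|G(z_k)-G(z)|\le\sum_{j>j_k}\alpha_j(k2^{j-k}+1)\le Ck^{2q}\,2^{-kq/2-\sqrt{j_k}}=o\big(|y(z_k)-y(z)|^q\big).$$
So $q$-order isolated calmness fails whenever $c_2\ge1$ and $s\in G(A)$.

If $z'-z\ge2^{-j}$, then $G(z')-G(z)\ge\alpha_j$. Hence $G^{-1}$ is locally $\beta$-Hölder for every $\beta<2/q$, and $G(A)$ has dimension at least $2/q$. The bound in Theorem 3.2 is therefore attained.

The next theorem shows that Theorem 4.2 and Proposition 4.3 are sharp. As in Whitney's counterexample to Sard's theorem [19], the digits of $s$ are stored in the coordinates of a critical point of $g$. Here that point must also store the digits of $c$ and solve $P(c,s)$. Instability is produced by copying very fine digits of $s$ into much coarser positions of the first coordinate.

We use two results from [18, Chapter VI, Section 2], for a nonempty compact set $E\subset\mathbb R^n$ and $1<r<2$.

* *Whitney's extension theorem.* Suppose that $\varphi:E\to\mathbb R$ and $\varphi':E\to\mathbb R^n$ satisfy $\|\varphi'(y)-\varphi'(x)\|\le C\|y-x\|^{r-1}$ and $|\varphi(y)-\varphi(x)-\langle\varphi'(x),y-x\rangle|\le C\|y-x\|^r$. Then $\varphi$ extends to a function on $\mathbb R^n$ whose gradient is globally $(r-1)$-Hölder and equals $\varphi'$ on $E$.
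* *Regularized distance.* There is a smooth function $\Delta$ on $\mathbb R^n\setminus E$ with $\kappa\operatorname{dist}(\cdot,E)\le\Delta\le C\operatorname{dist}(\cdot,E)$, $\|\nabla\Delta\|\le C$ and $\|\nabla^2\Delta\|\le C/\Delta$. Consequently, $\Delta^r$, extended by zero, belongs to $\Lambda^r$ and has zero gradient on $E$.

**Theorem 6.3.** *Let $1<r\le q<\min\{2,n(2-r)\}$. There are $f,g\in\Lambda^r$ and $X:[0,1)^{n+1}\to\mathbb R^n$ such that, for every $(c,s)\in[0,1)^{n+1}$:*

(i) *$X(c,s)$ is a global minimizer of $P(c,s)$, with $g(X(c,s))=s$ and $\nabla g(X(c,s))=0$;*

(ii) *if $s$ is irrational, $\mathcal S$ does not have the $q$-order isolated calmness property at $((c,s),X(c,s))$.*

*Proof.* *Step 1: construction.* We have $(2-q)+(n-1)(2-r)>r$. Choose $\beta_1,\dots,\beta_n>0$ with sum $r$, and $\varepsilon>0$, such that $\beta_1+2\varepsilon<2-q$ and $\beta_i+2\varepsilon<2-r$ for $i\ge2$. For an integer $N$, put
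$$A_1:=\lceil N^{q-1+2\varepsilon}\rceil,\qquad A_i:=\lceil N^{r-1+2\varepsilon}\rceil\ \ (i\ge2),$$
$$B_i:=\lceil N^{\beta_i}\rceil,\qquad B:=B_1\cdots B_n,\qquad H:=\lceil N^{q+\varepsilon}\rceil.$$
Fix $N$ so large that, for all $i$,
$$A_i\ge N^{r-1},\quad B\ge N^r,\quad H>N^q,\quad NA_i\ge2B,\quad NA_1\ge2H,\quad N\ge32A_iB_i.\tag{6.2}$$

Identify $\{0,\dots,B-1\}$ with $\prod_i\{0,\dots,B_i-1\}$. The $k$th digit $\lfloor B^ks\rfloor\bmod B$ of $s$ then becomes a vector $(d_{1k},\dots,d_{nk})$. Let $\sigma_k:=\lfloor H^ks\rfloor\bmod2$. For $k\ge1$, define
$$u_{1k}(s):=\frac{2d_{1k}+\sigma_k}{8B_1},\qquad\nu_{1k}(s):=\lfloor B^ks\rfloor+\lfloor H^ks\rfloor,$$
$$u_{ik}(s):=\frac{2d_{ik}}{8B_i},\qquad\nu_{ik}(s):=\lfloor B^ks\rfloor\qquad(i\ge2).$$
Note that $0\le u_{ik}<1/4$. With $\pi(t):=\int_0^t\lfloor y\rfloor\,dy$ and $\theta(t):=\operatorname{dist}(t,2\mathbb Z)$, set
$$\phi_{ik}(t,s):=(NA_i)^{-k}\big(\pi(A_i^kt)+u_{ik}(s)\,\theta(A_i^kt)+\nu_{ik}(s)\big).$$
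Its right derivative in $t$ is
$$X_{ik}(t,s):=N^{-k}\big(a+(-1)^au_{ik}(s)\big),\qquad a=\lfloor A_i^kt\rfloor.$$

Thus $\phi_{ik}$ is convex and piecewise affine in $t$. At each point of $A_i^{-k}\mathbb Z$, its slope jumps by an amount between $\frac12N^{-k}$ and $\frac32N^{-k}$. It is right-continuous in $s$. It is also nondecreasing in $s$, because $\nu_{ik}$ grows by at least 1 whenever $u_{ik}$ changes. Define
$$\phi(c,s):=\sum_{i=1}^n\sum_{k\ge1}\phi_{ik}(c_i,s),\qquad X_i(c,s):=\sum_{k\ge1}X_{ik}(c_i,s).$$
By (6.2), these series converge uniformly on $[0,1)^{n+1}$. The optimal value of $P(c,s)$ will be $-\phi(c,s)$.

*Step 2: separation.* Let $p=(c,s)$ and $p'=(c',s')$ be distinct. Their *level* is the least $k\ge1$ such that, for some $i$, either $\lfloor A_i^kc_i\rfloor\ne\lfloor A_i^kc_i'\rfloor$ or $u_{ik}(s)\ne u_{ik}(s')$. All earlier digits agree, so
$$|c_i-c_i'|\le A_i^{1-k}\ \text{ for all }i,\qquad|s-s'|\le B^{1-k}.\tag{6.3}$$
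We claim that
$$\|X(p)-X(p')\|\ge N^{-k-1}.\tag{6.4}$$

Take an index $i$ as in the definition of the level, and put $\delta_l:=X_{il}(c_i,s)-X_{il}(c_i',s')$. Then $\delta_l=0$ for $l<k$.

If the integer parts differ, say $c_i>c_i'$, then $\delta_k\ge\frac12N^{-k}$ and $\delta_l\ge-\frac12N^{-l}$ for $l>k$. Hence $\sum_l\delta_l\ge\frac14N^{-k}$.

If they agree, then $|\delta_k|\ge N^{-k}/(8B_i)$. For $l>k$, the integer parts differ by at most $A_i^{l-k}-1$, so
$$\sum_{l>k}|\delta_l|\le\sum_{l>k}N^{-l}A_i^{l-k}\le2A_iN^{-k-1}\le\frac{N^{-k}}{16B_i}.$$
In both cases (6.4) follows. In particular, $X$ is injective.

*Step 3: remainder estimates.* Put
$$\Gamma(p,p'):=\phi(p)-\phi(p')-\langle X(p'),c-c'\rangle.$$
We show that, with $k$ the level of $p$ and $p'$,
$$|\Gamma(p,p')|\le CN^{-kr},\tag{6.5}$$
$$\Gamma(p,p')\ge\kappa\|c-c'\|^{r/(r-1)}\quad\text{if }s'\le s.\tag{6.6}$$

Write the contribution of $\phi_{il}$ to $\Gamma$ as $(NA_i)^{-l}(\nu_{il}(s)-\nu_{il}(s'))+R_{il}$. For $l<k$, we have $R_{il}=0$, since $u_{il}(s)=u_{il}(s')$ and $c_i,c_i'$ lie in the same affine piece. For $l\ge k$, replace $u_{il}(s)$ by $u_{il}(s')$ and then count the slope jumps between $c_i$ and $c_i'$. This gives
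$$|R_{il}|\le(NA_i)^{-l}+\tfrac32N^{-l}\big(A_i^l|c_i-c_i'|+1\big)|c_i-c_i'|.$$
By (6.2) and (6.3), $\sum_l|R_{il}|\le C(NA_i)^{-k}\le CN^{-kr}$.

Next consider the terms containing $\nu_{il}$. For $l<k$, we have $\lfloor B^ls\rfloor=\lfloor B^ls'\rfloor$. The difference $\lfloor H^ls\rfloor-\lfloor H^ls'\rfloor$ is even, and hence at most $2H^l|s-s'|$ in absolute value. For $l\ge k$, the two differences are at most $B^l|s-s'|+1$ and $H^l|s-s'|+1$ in absolute value. By (6.2) and (6.3), these terms contribute at most $C(|s-s'|+B^{-k})\le CN^{-kr}$. This proves (6.5).

For (6.6), monotonicity in $s$ allows us to assume that $s=s'$. Every $\phi_{il}$ then contributes a nonnegative amount, by convexity. Assume $c\ne c'$, choose $i$ maximizing $\delta:=|c_i-c_i'|$, and choose $l\ge1$ with $A_i^{-l}\le\delta/2<A_i^{1-l}$. Between $c_i'$ and $c_i$, and within $\delta/2$ of $c_i'$, the slope of $\phi_{il}$ jumps by at least $\frac12N^{-l}$. Therefore
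$$\Gamma(p,p')\ge\tfrac14N^{-l}\delta\ge\tfrac14A_i^{-l/(r-1)}\delta\ge\kappa\,\delta^{r/(r-1)}.$$

*Step 4: the data.* On the range of $X$, prescribe
$$f_0(X(p)):=\langle c,X(p)\rangle-\phi(p),\quad\nabla f_0(X(p)):=c,\quad g_0(X(p)):=s,\quad\nabla g_0(X(p)):=0.$$
A direct calculation gives
$$f_0(X(p'))-f_0(X(p))-\langle c,X(p')-X(p)\rangle=\Gamma(p,p').$$
By (6.2)–(6.5), the hypotheses of Whitney's theorem hold on the range of $X$. By uniform continuity, they extend to its closure $E$. Extend $f_0$ and $g_0$ to $\mathbb R^n$, and set
$$f:=f_0+M\Delta^r,\qquad g:=g_0+M\Delta^r,$$
where $M$ is a large constant.

*Step 5: optimality.* Fix $p=(c,s)$, and let $g(x)\le s$. To prove (i), we must show that $f(x)-\langle c,x\rangle\ge-\phi(p)$.

Suppose that $x\notin E$, and choose $p'$ with $w:=\|x-X(p')\|\le2\operatorname{dist}(x,E)$. Given any $M'>0$, for $M$ large enough (independently of $x$ and $p$) we have
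$$g(x)\ge s',\qquad f(x)\ge f_0(X(p'))+\langle c',x-X(p')\rangle+M'w^r.$$
Then $s'\le s$, and
$$f(x)-\langle c,x\rangle+\phi(p)\ge\Gamma(p,p')-\|c-c'\|\,w+M'w^r.$$
By (6.6) and Young's inequality, the right-hand side is nonnegative once $M'$ is large in terms of $\kappa$ and $r$. This fixes $M$.

If $x\in E$, write $x=\lim_jX(c^j,s^j)$. Then $s^j\to g(x)\le s$. By (6.6), applied to $(c,s^j)$ and $(c^j,s^j)$, the objective at $X(c^j,s^j)$ is at least $-\phi(c,s^j)$. Since $\phi(c,\cdot)$ is nondecreasing and right-continuous, $\limsup_j\phi(c,s^j)\le\phi(p)$. This proves (i).

*Step 6: instability.* Let $s$ be irrational and $s_k:=s+H^{-k}$. Each $u_{il}$ is constant near $s$, so $X(c,s_k)\to X(c,s)$. The parity $\sigma_k$ differs at $s$ and $s_k$, so the level of $(c,s)$ and $(c,s_k)$ is at most $k$. By (6.4) and (6.2),
$$\frac{\|X(c,s_k)-X(c,s)\|^q}{|s_k-s|}\ge N^{-q}\Big(\frac H{N^q}\Big)^k\to+\infty.$$
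This proves (ii). ∎

We can now state the main result.

**Theorem 6.4.** *Let $n\ge2$, $m\ge1$ and $0<r\le2$.*

(i) *Consider the numbers $q>0$ with the following property: for all $f,g_1,\dots,g_m\in\Lambda^r$ and almost all $(c,b)$, every local minimizer of $P(c,b)$ is $q$-stable. Their infimum is the number $q^*(n,r)$ given by (1.1).*

(ii) *Let $r>1$. LICQ holds at every local minimizer of almost every $P(c,b)$, for all data in $\Lambda^r$, if and only if $r\ge2n/(n+1)$.*

*Proof.* Observe that $r<2n/(n+1)$ is equivalent to $r<n(2-r)$, and that $r\le2-2/n$ is equivalent to $n(2-r)\ge2$.

(i) By Theorem 2.4, the infimum never exceeds 2. For $r\le1$, it equals 2, because the data of Example 6.1 with exponent 1 belong to $\Lambda^r$.

Let $1<r<2n/(n+1)$. By Propositions 4.3 and 5.1, the infimum is at most $\max\{n(2-r),2/r\}$. It is at least $2/r$ by Example 6.1, and at least $\min\{2,n(2-r)\}$ by Theorem 6.3. Together with the upper bound 2, this gives (1.1) in this range.

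For $r\ge2n/(n+1)$, the infimum is at most $2/r$ by Theorem 4.2 and Proposition 5.1, and at least $2/r$ by Example 6.1.

(ii) Sufficiency is Theorem 4.2. Necessity follows from Theorem 6.3(i) with $q=r$. ∎

**Remark 6.5.** (i) For $n\ge3$, the maximum in (1.1) equals $n(2-r)$, and at $r=2n/(n+1)$ the order drops from $2n/(n+1)$ to $(n+1)/n$. For $n=2$, it equals $2/r$ throughout $[1,2]$.

(ii) The order 2 is attained, by Theorem 2.4. We make no claim about attainment of the other values in (1.1).

(iii) In Theorem 6.3, the gradient of the only constraint vanishes at the minimizer. The threshold in Theorem 6.4(ii) is therefore exact for the Mangasarian–Fromovitz condition as well.
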